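\documentclass[aps,pre,onecolumn,amsmath,amssymb]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{Reliable spiking limits the transfer of Gaussian input correlations over long time scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Among neural oscillators driven by partly common noise, those that synchronize best over short windows have been found to transfer the least spike count correlation over long ones. We prove that a conflict of this kind exists regardless of the neuron model. Consider any causal rule that turns Gaussian white noise into spike counts whose variance grows at a rate $D>0$. Call it reliable if two trials with the same input, but independent histories, have counts whose difference stays bounded in mean square. For every reliable neuron, the output correlation $\rho$ at input correlation $c$ satisfies $1-\rho\geq(1-c)^{1/2+o(1)}$ as $c\to1$, uniformly over all long windows. A mild summability condition on the rate of synchronization improves this to a constant times $\sqrt{1-c}$. If the trials agree to a tenth of a spike in all windows beginning after time $t$, then the long-window susceptibility $S$ obeys $1-S\geq1/[44(1+Dt)]$. For neurons with $S\geq1/2$ that synchronize at a polynomial rate on a time scale $\tau\gg1/D$, we determine the least possible loss $c-\rho$ up to constant factors, for all $c$ at once. The reliability hypothesis cannot be relaxed: if the discrepancy between trials may grow, however slowly, then perfect transfer $\rho=c$ is possible.
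\end{abstract}

\maketitle

Neurons with overlapping inputs can pass two rather different signals to their targets. A target that integrates briefly detects coincident spikes, whereas one that integrates for a long time detects shared fluctuations of the firing rate. The study of correlation transfer asks how much of an input correlation $c$ survives in each of these forms, and which properties of the cell decide the matter \cite{rocha}.

The two forms appear to compete. Type II oscillators, whose phase resetting curve (PRC) changes sign, are brought into step by common noise more effectively than type I oscillators \cite{marella}. Barreiro, Shea-Brown and Thilo discovered that the ranking is inverted when spikes are counted in long windows \cite{barreiro}. Abouzeid and Ermentrout \cite{abouzeid}, whose paper is our starting point, computed both extremes for weak noise and arbitrary $c$. They found the long-window correlations
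\begin{equation}
\rho_{I}(c)=1-\sqrt{(1-c)(1-c/3)},\qquad \rho_{II}(c)=1-\sqrt{1-c^2}.
\label{eq:AE}
\end{equation}
Related contrasts between synchrony and rate covariation occur in conductance-based models and in slice recordings \cite{acurrent,litwin,hong}.

The theory behind these observations proceeds one model at a time. Linear response covers small $c$ \cite{rocha,sheabrown,barreiro}, and strong correlations have been treated for threshold and integrate-and-fire neurons \cite{tchumatchenko,schultze,deniz}. The only model-independent upper bound for long windows that we know of is $\rho(c)\leq c$, which follows from Gebelein's inequality \cite{gebelein}. The perfect integrator attains this bound but never synchronizes. Could a more elaborate cell synchronize under common input and still transfer all of its input correlation?

We show that it cannot, provided the input is Gaussian, the count variance grows linearly, and synchronization means that repeated trials with the same input have counts at bounded mean-square distance. For such a cell $\rho(c)$ has infinite slope at $c=1$, with a singularity at least as strong, in exponent, as the square roots in Eq.(\ref{eq:AE}). We also bound the loss of correlation from below in terms of the time that the cell needs to synchronize. No phase reduction, weak noise, Markov property or renewal property is assumed. The cause of the loss is that spike counts are integers.

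For a single window of length $T$, a square-root law for integer-valued functions of Gaussian noise is classical. It follows from Borell's inequality \cite{borell}, or from the subadditivity under rotations used by Kindler, Kirshner and O'Donnell \cite{kindler}, which we borrow. That argument bounds one minus the correlation below by a quantity of order $\sqrt{(1-c)/T}$, and so says nothing as $T\to\infty$. Our main task is to remove the dependence on $T$.

Section \ref{sec:1} defines reliable neurons and shows that the oscillators of \cite{abouzeid} are reliable at every noise amplitude. Section \ref{sec:2} proves the square-root law by an induction over time scales. Section \ref{sec:3} derives the trade-off with the synchronization time. Section \ref{sec:4} constructs neurons showing that the bounds and the reliability hypothesis are sharp.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
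\section{Reliable neurons}
\label{sec:1}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Divide time into equal bins and take the bin width as the unit, so that all times below are integers. Expanding the white noise in bin $k$ in an orthonormal basis produces a sequence $\xi_k$ of independent standard Gaussians. The noise may have several components. By a \emph{neuron} we mean a measurable rule
\begin{equation}
X_k=f(\xi_k,\xi_{k-1},\dots)\in\{0,1,2,\dots\},\qquad \E X_0^2<\infty,
\label{eq:neuron}
\end{equation}
for the number of spikes in bin $k$. Synaptic filters, adaptation and all other internal dynamics are part of $f$. An autonomous model whose stationary spike train is determined by its input history has this form for every bin width, as long as its counts have finite variance. The perfect integrator does not, because it remembers its initial phase forever.

Write $\nu=\E X_0$, $N(t_1,t_2]=\sum_{t_1<k\leq t_2}X_k$ and $N_T=N(0,T]$. Let $\F_k$ be generated by the input up to bin $k$, and let $\|Y\|=(\E Y^2)^{1/2}$.

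To describe correlated inputs, take an independent copy $\hat\xi$ of $\xi$. For a set of bins $A$ and $s\in[0,1]$, define
\begin{equation*}
\xi^{A,s}_k=\begin{cases}\cos(\pi s/2)\,\xi_k+\sin(\pi s/2)\,\hat\xi_k,&k\in A,\\ \xi_k,&k\notin A,\end{cases}
\qquad c=\cos(\pi s/2).
\end{equation*}
For a function $Y$ of the input we put $Y^{A,s}=Y(\xi^{A,s})$ and $Y^s=Y^{\Z,s}$. Then $(N_T,N_T^s)$ are the counts of two identical cells that share a fraction $c$ of their input variance. Their correlation coefficient $\rho_T(c)$ satisfies
\begin{equation}
1-\rho_T(c)=\frac{\|N_T-N_T^s\|^2}{2\,\Var N_T}.
\label{eq:rhoT}
\end{equation}
We set $D=\lim\Var N_T/T$ and $\rho(c)=\rho_\infty(c)=\lim\rho_T(c)$ when these limits exist. If $Y$ has coefficients $\hat Y_{\mathbf n}$ in the orthonormal basis of Hermite polynomials, Mehler's formula gives
\begin{equation}
\|Y-Y^{A,s}\|^2=2\sum_{\mathbf n}\hat Y_{\mathbf n}^2\bigl(1-c^{|\mathbf n|_A}\bigr),
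\label{eq:mehler}
\end{equation}
where $|\mathbf n|_A$ is the degree in the variables belonging to $A$.

We measure synchronization by the frozen noise experiment \cite{mainen}. Let $\xi'$ agree with $\xi$ in bins $k\geq1$ and be an independent copy in bins $k\leq0$. Primes will denote quantities computed from $\xi'$. The neuron is \emph{reliable} if
\begin{equation}
\sup_T\|N_T-N_T'\|<\infty.
\label{eq:reliable}
\end{equation}
Its progress toward synchrony is recorded by the nonincreasing function
\begin{equation*}
\epsilon(t)=\sup_{t_2\geq t_1\geq t}\|N(t_1,t_2]-N'(t_1,t_2]\|.
\end{equation*}
Thus $\epsilon(t)$ bounds the disagreement between the two trials in every window, short or long, that opens after time $t$. The following lemma rests on Gordin's martingale decomposition \cite{gordin}.

\begin{lemma}
\label{lem:gordin}
For a reliable neuron, the limit $H_k=\lim_T\E[N(k,k+T]-\nu T\mid\F_k]$ exists in $L^2$, and
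\begin{equation}
N_T-\nu T=M_T+H_0-H_T,\qquad M_T=d_1+\dots+d_T,
\label{eq:gordin}
\end{equation}
with stationary martingale differences $d_k$. Moreover $\epsilon(t)\to0$ and $D=\E d_1^2$. If $D>0$, then
\begin{equation}
\rho(c)=\sum_{n\geq1}w_nc^n,\qquad w_n\geq0,\quad\sum_n w_n=1,
\label{eq:series}
\end{equation}
where $w_nD$ is the squared norm of the part of $d_1$ of Hermite degree $n$.
\end{lemma}

\begin{proof}
For a centered $Y_0\in L^2(\F_0)$ with time shifts $Y_k$, let $PY_0=\E[Y_1\mid\F_0]$. Then $\|P^kY_0\|=\|\E[Y_0\mid\F_{-k}]\|\to0$ by the zero-one law. The sums
\[
R_T=\sum_{k=1}^TP^k(X_0-\nu)=\E[N_T-N_T'\mid\F_0]
\]
are bounded by Eq.(\ref{eq:reliable}). Any weak limit point $H_0$ satisfies $H_0-PH_0=P(X_0-\nu)$, and therefore $R_T=H_0-P^TH_0\to H_0$. It follows that $d_k=X_k-\nu+H_k-H_{k-1}$ is a martingale difference. This gives Eq.(\ref{eq:gordin}) and the value of $D$. Since $d_j$ and $d_k^s$ are orthogonal for $j\neq k$, we have $\rho(c)=\E[d_1d_1^s]/D$, and Eq.(\ref{eq:series}) follows from Eq.(\ref{eq:mehler}).

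Finally,
\[
N(t_1,t_2]-N'(t_1,t_2]=\sum_{t_1<k\leq t_2}(d_k-d_k')+(H_{t_1}-H_{t_1}')-(H_{t_2}-H_{t_2}').
\]
The terms $d_k-d_k'$, $k\geq1$, are orthogonal, so Eq.(\ref{eq:reliable}) forces $\sum_k\|d_k-d_k'\|^2<\infty$. Also $\|H_t-H_t'\|=\sqrt2\,\|H_0-\E[H_0\mid\xi_{1-t},\dots,\xi_0]\|\to0$. Hence $\epsilon(t)\to0$.
\end{proof}

The slope $S=\rho'(0)=w_1$ is the correlation susceptibility of \cite{rocha,sheabrown}. Let $z_k$ be the part of $d_k$ of degree one. It depends only on $\xi_k$, because $\E[d_k\mid\F_{k-1}]=0$. Thus $Z_T=z_1+\dots+z_T$ is Gaussian, and
\begin{equation}
\E Z_T^2=\E[M_TZ_T]=SDT,\qquad\|M_T-Z_T\|^2=(1-S)DT.
\label{eq:linear}
\end{equation}

Any neuron with finite memory is reliable. More generally, reliability follows whenever the right side of
\begin{equation}
\epsilon(t)\leq\sum_{k>t}\|X_k-X_k'\|
\label{eq:local}
\end{equation}
is finite. This applies to the oscillators of \cite{abouzeid}, which range from type II at $\alpha=0$ to type I at $\alpha=\pi/2$.

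\begin{proposition}
\label{prop:osc}
Let $d\theta=dt+\sigma\Delta(\theta)\circ dW$ with $\Delta(\theta)=\sin\alpha-\sin(\theta+\alpha)$, and record a spike when $\theta$ passes a multiple of $2\pi$. For every $\sigma>0$ and $\alpha$, the stationary oscillator is a reliable neuron with $D>0$, and $\epsilon(t)$ decays exponentially.
\end{proposition}

\begin{proof}
The fields $\partial_\theta$, $\sin\theta\,\partial_\theta$ and $\cos\theta\,\partial_\theta$ generate the action of $SL_2(\mathbb R)$ on lines in the plane, with $\theta$ equal to twice the polar angle. The flow therefore comes from a linear stochastic equation. Its matrices over successive bins are independent and identically distributed, and the largest norm reached within a bin has all moments. The brackets $\Delta'\partial_\theta$ and $\Delta''\partial_\theta$ generate the whole Lie algebra. By H\"ormander's theorem the matrices have a density, and the stationary phase has a bounded density.

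We use Le Page's contraction theorem \cite{bougerol}. Suppose that independent, identically distributed matrices in $SL_2(\mathbb R)$ have a finite positive moment, and that their support generates a noncompact group preserving no finite set of lines. Then there are $C,\gamma,r>0$ such that any two initial lines satisfy $\E\,\mathrm{dist}(\theta(k),\theta'(k))^\gamma\leq Ce^{-rk}$. A law with a density meets the condition on the support. Solutions started in the remote past consequently converge, and the stationary phase is a function of the past input.

Since $\Delta(0)=0$, multiples of $2\pi$ are crossed only upward. The flow preserves order, so $|X_k-X_k'|\leq1$. For small $\eta$, the two counts agree unless the phases become $\eta$ apart during bin $k$, or $\theta$ is within $\eta$ of $2\pi\Z$ at an end of the bin. Hence $\|X_k-X_k'\|^2\leq C'(\eta^{-\gamma}e^{-rk}+\eta)$. Take $\eta=e^{-rk/(1+\gamma)}$ and apply Eq.(\ref{eq:local}). The spike train is a renewal process with nonconstant intervals, so $D>0$.
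\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Correlation loss over long time scales}
\label{sec:2}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Throughout this section the neuron is reliable. We aim to show that $\|N_T-N_T^s\|^2$ is at least of order $Ts$, whereas a linear filter would give $Ts^2$. We perturb the input on a stretch of $L$ bins and follow the mean absolute number of spikes that are permanently gained or lost. Halving the perturbation at most halves this number. Doubling the stretch nearly doubles it, as long as it is small, because rare integer changes seldom cancel. We can therefore alternate the two operations.

Integrality will often be used in the form
\begin{equation}
\E|Y|\leq\|Y\|^2\qquad\text{for integer-valued }Y.
\label{eq:integer}
\end{equation}
We also need two standard Gaussian facts. The second is the rotation argument of \cite{kindler}.

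\begin{lemma}
\label{lem:gauss}
Let $Y\in L^2$ be an integer-valued function of the input. Then $\E|Y-Y^{A,s}|$ is nondecreasing in $A$, and $\E|Y-Y^{A,s/2}|\geq\frac12\E|Y-Y^{A,s}|$.
\end{lemma}

\begin{proof}
For integers, $|y-y'|=\sum_{n\in\Z}(1_{y\geq n}-1_{y'\geq n})^2$. Applying Eq.(\ref{eq:mehler}) to each indicator proves monotonicity. The pairs $(\xi,\xi^{A,s/2})$ and $(\xi^{A,s/2},\xi^{A,s})$ have the same law, so the second claim is the triangle inequality.
\end{proof}

Suppose that two white noise inputs coincide after time $m$, and that their common continuation is independent of the pair of pasts. Consider any window that opens at time $m+g$ or later. If the pasts are independent, the two counts in this window differ by at most $\epsilon(g)$ in norm. In general they differ by at most $2\epsilon(g)$, as we see by comparing both with a third, independent past. Since $\epsilon(g)\to0$, the \emph{offset}
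\begin{equation*}
J(A,s)=\sum_k\bigl(X_k-X_k^{A,s}\bigr)
\end{equation*}
converges in $L^2$ for every finite $A$. It is an integer. Its law is symmetric, because $\xi$ and $\xi^{A,s}$ are exchangeable. Define
\begin{equation*}
\ell(L,s)=\E\,|J((0,L],s)|.
\end{equation*}
Lemma \ref{lem:gauss} passes to offsets by taking limits. In particular, $\ell(L,s/2)\geq\ell(L,s)/2$. The next lemma treats the doubling of the stretch.

\begin{lemma}
\label{lem:double}
If $0\leq x\leq1$ and $\ell(L,s)\geq x$, then for every $g\geq0$,
\[
\ell(2L+2g,s)\geq2x-x^2-10\,\epsilon(g)^2.
\]
\end{lemma}

\begin{proof}
Put $m=L+g$, $A=(0,L]$ and $B=(m+g,m+g+L]$. By monotonicity it suffices to bound $\E|J(A\cup B,s)|$. Take a further independent input and exchange its part after time $m$ with that of $\xi$. This yields two independent white noises: $\zeta$, which equals $\xi$ up to time $m$, and $\chi$, which equals $\xi$ afterward. Let $J_1$ be the offset caused by perturbing $\zeta$ on $A$, and $J_2$ the offset caused by perturbing $\chi$ on $B$, in both cases using $\hat\xi$. These are independent copies of $J((0,L],s)$.

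The terms with $k\leq m$ in $J(A\cup B,s)$ and in $J_1$ coincide, and $J_2$ has no terms with $k\leq m+g$. So $J(A\cup B,s)-J_1-J_2$ is a signed sum of the four integers
\begin{align*}
&\sum_{k>m}\bigl[X_k(\zeta)-X_k(\zeta^{A,s})\bigr],&&\sum_{m<k\leq m+g}\bigl[X_k(\xi)-X_k(\xi^{A,s})\bigr],\\
&\sum_{k>m+g}\bigl[X_k(\xi)-X_k(\chi)\bigr],&&\sum_{k>m+g}\bigl[X_k(\xi^{A\cup B,s})-X_k(\chi^{B,s})\bigr].
\end{align*}
In the first line the inputs being compared coincide after time $L$, so each norm is at most $2\epsilon(g)$. In the second line they coincide after time $m$ and have independent pasts, so each norm is at most $\epsilon(g)$. By Eq.(\ref{eq:integer}), the total error in $L^1$ is at most $10\,\epsilon(g)^2$.

Let $p_n=\mathrm P(|J_1|\geq n)$ and $\ell=\ell(L,s)=\sum_{n\geq1}p_n$. Independence and symmetry give
\[
\E|J_1+J_2|=\E\max(|J_1|,|J_2|)=\sum_{n\geq1}(2p_n-p_n^2)\geq\max(\ell,\,2\ell-\ell^2).
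\]
This is at least $2x-x^2$, whether $x\leq\ell\leq1$ or $\ell>1$.
\end{proof}

Next we relate offsets to the counts of two cells whose inputs differ at all times.

\begin{lemma}
\label{lem:window}
For $T\geq L+g$,
\begin{align}
\E|N_T-N_T^s|&\geq\ell(L,s)-4\epsilon(g)^2,\label{eq:w1}\\
\|N_T-N_T^s\|^2&\geq\Bigl\lfloor\frac{T}{L+g}\Bigr\rfloor\Bigl(\sqrt{\ell(L,s)}-4\epsilon(g)\Bigr)_+^2.\label{eq:w2}
\end{align}
\end{lemma}

\begin{proof}
With $A=(0,L]$, the integer $N_T-N_T^{A,s}$ is within $2\epsilon(g)$ of $J(A,s)$ in norm. Monotonicity in $A$ and Eq.(\ref{eq:integer}) give Eq.(\ref{eq:w1}).

Put $n=L+g$. For $1\leq i\leq T/n$ let
\[
A_i=((i-1)n,(i-1)n+L],\qquad Y_i=\E[N_T\mid\F_{in}]-\E[N_T\mid\F_{(i-1)n}].
\]
The Hermite expansions of the $Y_i$ are disjoint parts of the expansion of $N_T$. So Eq.(\ref{eq:mehler}) implies
\[
\|N_T-N_T^s\|^2\geq\sum_i\|Y_i-Y_i^{A_i,s}\|^2.
\]
Now $Y_i-Y_i^{A_i,s}$ is the conditional expectation of $N_T-N_T^{A_i,s}$ given $\xi$ and $\hat\xi$ up to time $in$. The contribution of the bins up to $in$ is unchanged by this conditioning, and it lies within $2\epsilon(g)$ of $J(A_i,s)$. The later bins contribute at most $2\epsilon(g)$ in norm. Since $\|J(A_i,s)\|^2\geq\ell(L,s)$, we obtain Eq.(\ref{eq:w2}).
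\end{proof}

We can now carry out the induction over time scales.

\begin{proposition}
\label{prop:main}
Suppose that $\epsilon(L)\leq1/64$ and $\ell(L,1)\geq1$. Then for all $T\geq2L$ and $0\leq c<1$,
\begin{equation}
\|N_T-N_T^s\|^2\geq\frac{\ell(L,1)}{250\,L}\;T\sqrt{1-c}\;e^{-28\Sigma(c)},
\qquad\Sigma(c)=\sum_{1\leq2^n\leq(1-c)^{-1/2}}\epsilon(2^nL).
\label{eq:main}
\end{equation}
\end{proposition}

\begin{proof}
Define gaps and lengths by
\[
g_j=2^{\lfloor j/2\rfloor}L,\qquad L_0=L,\qquad L_{j+1}=2L_j+2g_j.
\]
Since $\sum_j2^{-j}g_j=3L$, we have $g_j\leq2^jL\leq L_j\leq4\cdot2^jL$. Put
\[
\eta_j=\max\{\epsilon(g_j),2^{-j-6}\},\qquad b_0=\ell(L,1),\qquad b_{j+1}=(1-11\eta_j)b_j.
\]
The $\eta_j$ are nonincreasing and at most $1/64$. Hence $2^jb_j$ grows by a factor of at least $3/2$ at each step. Call a number dyadic if it is an integer power of $2$. Let $s_j$ be the largest dyadic number with $x_j:=2^jb_js_j\leq\eta_j$, and set $s_{-1}=1$. The $s_j$ are nonincreasing, and for $j\geq0$,
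\begin{equation}
\eta_j/2<x_j\leq\eta_j,\qquad s_j\leq(2/3)^j/64.
\label{eq:sj}
\end{equation}

We claim that
\begin{equation}
\ell(L_j,s)\geq2^jb_js\qquad\text{for all dyadic }s\leq s_{j-1}.
\label{eq:claim}
\end{equation}
For $j=0$ this follows by repeated halving from $s=1$. If it holds for $j$, then $\ell(L_j,s_j)\geq x_j$. Lemma \ref{lem:double} and Eq.(\ref{eq:sj}) give
\[
\ell(L_{j+1},s_j)\geq2x_j-x_j^2-10\eta_j^2\geq2x_j(1-11\eta_j)=2^{j+1}b_{j+1}s_j.
\]
Halving extends this to all smaller dyadic $s$, which proves the claim.

Now fix a dyadic $s\leq1$, and let $j\geq0$ be the index with $s_j<s\leq s_{j-1}$. We show that
\begin{equation}
\|N_T-N_T^s\|^2\geq\frac{b_jTs}{64L}\qquad\text{for all }T\geq2L.
\label{eq:dyadic}
\end{equation}
Suppose first that $T\geq2L_j$. The number $y=2^jb_js$ exceeds $\eta_j$, so $4\epsilon(g_j)\leq\sqrt{\eta_j}/2\leq\sqrt y/2$. By Eq.(\ref{eq:w2}) and Eq.(\ref{eq:claim}),
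\[
\|N_T-N_T^s\|^2\geq\frac{T}{4L_j}\cdot\frac y4\geq\frac{b_jTs}{64L}.
\]
Otherwise $2L_i\leq T<2L_{i+1}$ for some $i<j$, and $s\leq s_i$. In that case Eq.(\ref{eq:w1}) gives $\E|N_T-N_T^{s_i}|\geq x_i-4\eta_i^2\geq x_i/2$. Halving down to $s$, and using Eq.(\ref{eq:integer}) and $T<16\cdot2^iL$, we get
\[
\|N_T-N_T^s\|^2\geq\tfrac12\,2^ib_is\geq\frac{b_iTs}{32L}.
\]
As $b_i\geq b_j$, this proves Eq.(\ref{eq:dyadic}).

For general $c$, round its parameter $s$ down to a dyadic value. By Eq.(\ref{eq:mehler}) this can only decrease the left side of Eq.(\ref{eq:main}). The rounded value satisfies $\sqrt{1-c}\leq\pi s/\sqrt2$. For $i<j$, Eq.(\ref{eq:sj}) then shows that
\[
2^{\lfloor i/2\rfloor}\leq(3/2)^i\leq\frac1{64s}\leq(1-c)^{-1/2}.
\]
Thus $\sum_{i<j}\eta_i\leq1/32+2\Sigma(c)$. Since $1-11\eta\geq e^{-14\eta}$ for $0\leq\eta\leq1/64$, we have $b_j\geq b_0e^{-7/16}e^{-28\Sigma(c)}$. Substitute this in Eq.(\ref{eq:dyadic}) and note that $64\,e^{7/16}\pi/\sqrt2<250$.
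\end{proof}

It remains to start the induction. At $s=1$ the input on $A=(0,L]$ is replaced by an independent copy, so
\[
\E[J(A,1)\mid\F_L]=\lim_{T\to\infty}\bigl(\E[N_T\mid\F_L]-\E[N_T\mid\F_0]\bigr)=M_L.
\]
Jensen's inequality gives
\begin{equation}
\ell(L,1)\geq\E|M_L|.
\label{eq:start}
\end{equation}

\begin{theorem}
\label{thm:root}
For every reliable neuron with $D>0$ there is a $T_0$ with the following property. For each $\delta>0$ there is a $K>0$ such that
\begin{equation}
1-\rho_T(c)\geq K(1-c)^{1/2+\delta}\qquad\text{for all }0\leq c\leq1\text{ and }T_0\leq T\leq\infty.
\end{equation}
If $\sum_n\epsilon(2^n)<\infty$, the same holds with $\delta=0$.
\end{theorem}

\begin{proof}
By the central limit theorem for stationary ergodic martingale differences \cite{billingsley}, $M_L/\sqrt L$ converges in law to a Gaussian of variance $D$. Hence $\ell(L,1)\to\infty$ by Eq.(\ref{eq:start}). As $\epsilon(L)\to0$, Proposition \ref{prop:main} applies for some $L$. Choose $T_0\geq2L$ so that $0<\Var N_T\leq2DT$ for $T\geq T_0$, and use Eq.(\ref{eq:rhoT}). The terms of $\Sigma(c)$ tend to zero, so $28\Sigma(c)\leq C_\delta+\delta\log\frac1{1-c}$. Under the summability condition, $\Sigma(c)$ is bounded.
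\end{proof}

The summability condition holds even if $\epsilon(t)$ decays as slowly as $(\log t)^{-2}$. By Proposition \ref{prop:osc} it holds for the type I, type II and intermediate oscillators at any noise amplitude.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Short synchronization times}
\label{sec:3}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We next ask how the loss depends on the speed of synchronization, beginning with weak input correlation. A cell that forgets its past must round its accumulated input to a whole number of spikes about once per memory time. Each rounding costs the variance $1/12$ familiar from quantization theory \cite{bennett}. The martingale decomposition turns this picture into an inequality.

\begin{theorem}
\label{thm:S}
For a reliable neuron with $D>0$, and all integers $L\geq1$ and $t\geq0$,
\begin{equation}
\sqrt{(1-S)D(L+t)}\geq\sqrt{\tfrac1{12}\bigl(1-2e^{-2\pi^2SDL}\bigr)_+}-\frac{\epsilon(t)}{\sqrt2}.
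\label{eq:twelfth}
\end{equation}
In particular, if $t\geq1$ and $\epsilon(t)\leq1/10$, then
\begin{equation}
1-S\geq\frac1{44(1+Dt)},\qquad c-\rho(c)\geq\frac{c(1-c)}{44(1+Dt)}.
\label{eq:44}
\end{equation}
\end{theorem}

\begin{proof}
Let $n=L+t$ and $\bar H=\E[H_n\mid\xi_{L+1},\dots,\xi_n]$. By stationarity, $\|H_n-\bar H\|=\|H_t-H_t'\|/\sqrt2$. The difference $H_t-H_t'$ is a limit of conditional expectations of $N(t,T]-N'(t,T]$. Hence $\|H_n-\bar H\|\leq\epsilon(t)/\sqrt2$. From Eq.(\ref{eq:gordin}),
\[
M_n-Z_n-(H_n-\bar H)=N_n-(Z_L+R),\qquad R=\nu n+H_0-\bar H+Z_n-Z_L.
\]
Here $N_n$ is an integer and $R$ is independent of $Z_L$. The absolute value of the right side is thus at least $\mathrm{dist}(Z_L+R,\Z)$. We use the Fourier series
\[
\mathrm{dist}(y,\Z)^2=\frac1{12}+\sum_{k\geq1}\frac{(-1)^k}{\pi^2k^2}\cos2\pi ky
\]
together with $|\E\cos2\pi k(Z_L+R)|\leq e^{-2\pi^2k^2SDL}$. They give
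\[
\E\,\mathrm{dist}(Z_L+R,\Z)^2\geq\tfrac1{12}-\tfrac16e^{-2\pi^2SDL}.
\]
The triangle inequality and Eq.(\ref{eq:linear}) now yield Eq.(\ref{eq:twelfth}).

The first bound in Eq.(\ref{eq:44}) is immediate if $S<1/2$. Otherwise take $L=\lceil1/D\rceil$. The right side of Eq.(\ref{eq:twelfth}) then exceeds $0.217>1/\sqrt{22}$, while $D(L+t)\leq2(1+Dt)$. The second bound follows because Eq.(\ref{eq:series}) implies $\rho(c)\leq Sc+(1-S)c^2$.
\end{proof}

The second bound in Eq.(\ref{eq:44}) becomes weak as $c\to1$. Proposition \ref{prop:main} supplies the correct dependence on $c$ over the whole range.

\begin{theorem}
\label{thm:curve}
For each $\beta>0$ there is a constant $\kappa_\beta>0$ with the following property. Suppose that a neuron has $D>0$ and $\epsilon(t)\leq(\tau/t)^\beta$ for all $t\geq1$, where $\tau\geq1$. Then for all $c\in[0,1]$,
\begin{equation}
c-\rho(c)\geq\kappa_\beta\,S^4\,c\,\min\left\{\frac1{1+D\tau},\ \sqrt{\frac{1-c}{1+D\tau}}\right\}.
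\label{eq:curve}
\end{equation}
\end{theorem}

\begin{proof}
The neuron is reliable, and we may assume $S>0$. H\"older's inequality gives
\[
(\E[M_LZ_L])^2\leq\E|M_L|\;\|M_L\|\;(\E Z_L^4)^{1/2}.
\]
By Eq.(\ref{eq:linear}) and Eq.(\ref{eq:start}), it follows that $\ell(L,1)\geq S\sqrt{DL/3}$. Choose
\[
L=\bigl\lceil\max\{64^{1/\beta}\tau,\ 3/(S^2D)\}\bigr\rceil.
\]
Then Proposition \ref{prop:main} applies, with $\Sigma(c)\leq1/[64(1-2^{-\beta})]$ and $DL\leq C_\beta(1+D\tau)/S^2$. Letting $T\to\infty$ in Eq.(\ref{eq:main}), we obtain
\[
1-\rho(c)\geq K\sqrt{1-c},\qquad K=\frac{\kappa S^2}{\sqrt{1+D\tau}},
\]
where $\kappa\in(0,1]$ depends only on $\beta$.

Put $c_*=1-K^2/4$. For $c\geq c_*$, subtracting $1-c$ gives $c-\rho(c)\geq\frac12K\sqrt{1-c}$. By Eq.(\ref{eq:series}), the ratio $(c-\rho(c))/c=\sum_nw_n(1-c^{n-1})$ is nonincreasing. So for $c\leq c_*$ we have $c-\rho(c)\geq cK^2/4$. Together these prove Eq.(\ref{eq:curve}) with $\kappa_\beta=\kappa^2/4$.
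\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Extremal neurons}
\label{sec:4}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Let $G_k$ be the integral of the noise over bin $k$, which is a standard Gaussian. Our first example integrates its input during each bin, emits the corresponding whole number of spikes and discards the remainder:
\begin{equation}
X_k=\max\{0,\ \lceil\mu^2\rceil+\lfloor\mu G_k\rfloor\}.
\label{eq:quantizer}
\end{equation}
Here $\epsilon\equiv0$, so we may take $\tau=1$ for every $\beta$.

\begin{theorem}
\label{thm:sharp}
As $\mu\to\infty$, the neuron of Eq.(\ref{eq:quantizer}) has $D\sim\mu^2$ and $(1-S)D\to1/12$. For an absolute constant $C$, all large $\mu$ and all $c\in[0,1]$,
\[
c-\rho(c)\leq C\,c\,\min\bigl\{1/D,\ \sqrt{(1-c)/D}\bigr\}.
\]
\end{theorem}

\begin{proof}
The maximum with zero changes $X_k$ by $o(1)$ in norm, and the fractional part of $\mu G_k$ becomes uniform. Hence $D\sim\mu^2$ and $(1-S)D\leq\Var(X_k-\mu G_k)\to1/12$. The matching lower bound is Eq.(\ref{eq:twelfth}) with $L=1$ and $t=0$. By Eq.(\ref{eq:series}), $c-\rho(c)\leq c(1-S)$. This settles the range $1-c\geq1/D$.

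For the remaining range, put $y=\mu G_k$ and $y'=\mu G_k^s$. Then
\[
(\lfloor y\rfloor-\lfloor y'\rfloor)^2\leq4(y-y')^2+1\bigl\{\mathrm{dist}\bigl(\tfrac{y+y'}2,\Z\bigr)\leq\tfrac12|y-y'|\bigr\}.
\]
The midpoint $(y+y')/2$ is independent of $y-y'$, and for $\mu\geq1$ its density modulo one is at most $2$. Therefore
\[
2D(1-\rho(c))=\|X_k-X_k^s\|^2\leq8\mu^2(1-c)+3\mu\sqrt{1-c}.
\]
This gives the claim when $1-c\leq1/D$.
\end{proof}

The exponent $1/2$ in Theorem \ref{thm:root} and the constant $1/12$ in Theorem \ref{thm:S} are therefore optimal. Theorems \ref{thm:curve} and \ref{thm:sharp} also solve an extremal problem. Fix $\beta$ and a large $x$, and consider all neurons as in Theorem \ref{thm:curve} with $S\geq1/2$ and $D\tau\leq x$. Over this class,
\begin{equation}
\inf\,\bigl(c-\rho(c)\bigr)\asymp c\,\min\left\{\frac1x,\ \sqrt{\frac{1-c}{x}}\right\},
\label{eq:extremal}
\end{equation}
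where the implied constants depend only on $\beta$. A single neuron attains this order for all $c$.

Our second example never discards a remainder. It passes remainders up a hierarchy of ever slower accumulators, in the spirit of multistage sigma-delta modulation \cite{chou}. It shows that the boundedness in Eq.(\ref{eq:reliable}) cannot be replaced by any rate of growth.

\begin{theorem}
\label{thm:cascade}
Let $\omega(T)\geq1$ tend to infinity, however slowly. There is a neuron with $\|N_T-N_T'\|\leq C\omega(T)$ for all $T$, with $D=1$, and with $\rho(c)=c$ for all $c\in[0,1]$.
\end{theorem}

\begin{proof}
We may assume $\omega(T)\leq T^{1/4}$. We first make the drive nonnegative. The stationary sequence
\[
Q_k=\sup_{m\leq k}\sum_{m<i\leq k}(-1-G_i)
\]
has exponential tails and satisfies $Q_k=\max(0,Q_{k-1}-1-G_k)$. Hence $u_k=1+G_k+Q_k-Q_{k-1}\geq0$.

Choose $1\leq T_1\leq T_2\leq\cdots$ so that $\omega(T)\geq j$ whenever $T\geq T_j$. Using a Gaussian coordinate of $\xi_k$ independent of $G_k$, assign to bin $k$ a level $v_k\in\{0,1,\dots\}$ with $\mathrm P(v_k\geq j)=4^{-j}/T_j$ for $j\geq1$. Let $m_j(t)$ be the last bin $k\leq t$ with $v_k\geq j$, and define
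\[
U_j(t)=\sum_{m_{j+1}(t)<k\leq m_j(t)}u_k,\qquad
X_t=\sum_{j\geq0}\bigl(\lfloor U_j(t)\rfloor-\lfloor U_j(t-1)\rfloor\bigr).
\]
At time $t$ the accumulators with $j>v_t$ do not change, those with $j<v_t$ are emptied, and
\[
U_{v_t}(t)=u_t+\sum_{j\leq v_t}U_j(t-1).
\]
So $X_t$ is a finite sum, and it is nonnegative because the floor function is superadditive. It is a fixed function of the input history.

Let $V_T=\max_{1\leq k\leq T}v_k$. Only the accumulators with $j\leq V_T$ change during $(0,T]$, and their total increases by $u_1+\dots+u_T$. Thus $|N_T-\sum_{k=1}^Tu_k|\leq V_T+1$. Separating the indices with $T_j\leq T$ from the rest, we find
\[
\E V_T^2\leq\sum_{j\geq1}(2j-1)\min\{1,\ 4^{-j}T/T_j\}\leq\omega(T)^2+1.
\]
Consequently
\[
\Bigl\|N_T-T-\sum_{k=1}^TG_k\Bigr\|\leq\|V_T\|+1+2\|Q_0\|\leq C'\omega(T)=o(\sqrt T).
\]
This gives $\E X_1^2<\infty$, $D=1$ and $\rho(c)=c$. The two frozen noise trials share $G_1,\dots,G_T$, so $\|N_T-N_T'\|\leq2C'\omega(T)$.
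\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section*{Discussion}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

A reliable neuron with Gaussian input and $D>0$ always loses correlation over long time scales. To transfer rate fluctuations perfectly, a cell must keep track of the fraction of a spike that it has not yet emitted, and to synchronize it must forget that fraction. The bounds depend on the dimensionless product $D\tau$, the count variance accumulated during one synchronization time. The quantities $D$, $S$ and $\epsilon(t)$ are all defined through spike counts, so Eq.(\ref{eq:44}) can be compared with recordings without fitting a model. For two different reliable cells, the Hermite expansion and the Cauchy--Schwarz inequality bound the long-window correlation by $\sqrt{\rho_1(c)\rho_2(c)}$. Heterogeneity therefore does not avoid the loss.

The weak-noise oscillators of \cite{abouzeid} appear to be close to extremal. The following comparison is formal and is not used in any proof. For a PRC equal to a constant plus a sinusoid, the long-window formula of that paper can be written as
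\[
1-\rho(c)=\sqrt{(1-c)^2+2c(1-c)(1-S)}.
\]
The cases $S=2/3$ and $S=0$ are Eq.(\ref{eq:AE}). The weak-noise Lyapunov exponent $\lambda$ \cite{teramae} satisfies $|\lambda|=2\pi^2D(1-S)$. If we identify $\tau$ with $1/|\lambda|$, the loss $c-\rho(c)$ has the shape of Eq.(\ref{eq:extremal}). At equal $D$, the type II oscillator synchronizes three times as fast as the type I oscillator, and its value of $1-S$ is three times as large.

Our theorems give lower bounds on the loss and do not rank two given cells. Their measure of synchrony is the time needed to lock under identical input, which differs from the short-window correlation at $c<1$. Gaussian input is essential, since a cell that relays Poisson input spikes is memoryless and transfers correlation perfectly. We have verified reliability for the oscillators of Proposition \ref{prop:osc} and for finite memory. For a conductance-based model it must be checked, for example through Eq.(\ref{eq:local}).

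Two questions remain open. The examples of Section \ref{sec:4} use the bin clock, so autonomous models may obey Eq.(\ref{eq:twelfth}) with a better constant. We also do not know whether the exact exponent $1/2$ in Theorem \ref{thm:root} requires any condition beyond reliability.

\end{document}
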